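# Sharp L² Convergence Rates for Optimal Control of the Cattaneo Model with Vanishing Delay Time and Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare tracking-type optimal control problems for the Cattaneo equation and the heat equation as the delay time $\tau$ tends to zero. For a fixed control cost $\lambda>0$, the optimal states and controls converge linearly in the space-time $L^2$ norm. This holds for every nonempty closed convex admissible set, finite-energy initial data and $L^2$ targets, without compatibility conditions. For bounded admissible sets we determine the sharp joint dependence of these errors on $\tau$ and $\lambda\ge0$. In particular, suppose that the target is $H^1$ in time, with terminal value in $H^1_0$, and that its terminal value is tracked with weight $\nu\tau$. Then the states converge linearly and uniformly in $\lambda\in[0,1]$ if $\nu=1$, while the best uniform order is $2/3$ for every other $\nu\ge0$. For $\lambda>0$, more regular data and suitable admissible sets, we also obtain linear rates in $L^2(0,T;H^1_0)$ and, in dimensions up to three, in the maximum norm.

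## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $T>0$ and $Q=(0,T)\times\Omega$. If the heat flux responds to the temperature gradient with a delay $\tau>0$, a first order approximation leads to the Cattaneo equation

$$
\begin{aligned}
\tau y''+y'-\Delta y&=u &&\text{in }Q,\\
y&=0&&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0,\quad y'(0)&=y_1&&\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

Its formal limit as $\tau\to0$ is the heat equation

$$
y'-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0 .\tag{1.2}
$$

Write $G_\tau(u)$ and $G_0(u)$ for the respective solutions. For $\tau\ge0$ we study the problem

$$
\min_{u\in U_{\rm ad}}J_\tau(u)=\frac12\|G_\tau(u)-y_d\|_{L^2(Q)}^2+\frac{\nu\tau}2\|G_\tau(u)(T)-y_T\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(Q)}^2 ,\tag{1.3}
$$

where $\nu,\lambda\ge0$. The optimal pair is denoted by $(y_\tau^*,u_\tau^*)$ for $\tau>0$ and by $(y^*,u^*)$ for $\tau=0$.

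The singular limit of the forward problem is classical, see [3, 9, 10], and the limit of null controls was treated in [13]. For (1.3), convergence without a rate was shown in [1]. The closest earlier result, and the best rate we know of, is due to Blauth, Pinnau, Andres and Totzeck [2, Theorem 3.8]. They prove

$$
\|u_\tau^*-u^*\|_{L^2(Q)}+\|y_\tau^*-y^*\|_{L^2(0,T;H^1_0(\Omega))}\le C(\lambda)\,\tau\tag{1.4}
$$

under the following hypotheses:

- $\lambda>0$, $\nu=1$, $y_d\in H^1(0,T;H^1_0(\Omega))$ and $y_T=y_d(T)$;
- $U_{\rm ad}$ is convex, weakly closed and bounded in $H^1(0,T;H^1(\Omega))$, and all its elements have the same initial value $\bar u$;
- $y_0\in H^3(\Omega)\cap H^1_0(\Omega)$ and $y_1=\Delta y_0+\bar u\in H^1_0(\Omega)$.

These hypotheses exclude both the unconstrained problem and the usual box constraints. The constant produced by their proof grows like $\lambda^{-1}$. Their experiments, however, show linear convergence also for small $\lambda$ and suggest a linear rate in $L^\infty(Q)$.

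More recent work concerns other models. Convergence of control problems for hyperbolically relaxed phase field systems is studied in [4, 5]. Rates for a singular limit in poroviscoelasticity, with a fixed positive control cost, are proved in [11].

We show that for $\lambda>0$ the linear rate in $L^2(Q)$ needs only the assumptions that make (1.3) well posed. For $U_{\rm ad}$ bounded in $L^2(Q)$, we obtain the following bounds, up to constants independent of $\tau\in(0,1]$ and $\lambda\in[0,1]$. Negative powers of $\lambda=0$ are read as $+\infty$.

| Target and terminal weight | State error in $L^2(Q)$ | Control error in $L^2(Q)$ |
|---|---|---|
| $y_d\in L^2(Q)$, $y_T\in L^2(\Omega)$, any $\nu$ | $\min\{\tau\lambda^{-1/2},\tau^{1/2}\}$ | $\min\{\tau\lambda^{-1},1\}$ |
| $y_d\in H^1(0,T;L^2(\Omega))$, $y_T=y_d(T)$, any $\nu$ | $\min\{\tau\lambda^{-1/4},\tau^{2/3}\}$ | $\min\{\tau\lambda^{-3/4},1\}$ |
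| in addition $y_d(T)\in H^1_0(\Omega)$ and $\nu=1$ | $\tau$ | $\min\{\tau\lambda^{-1/2},1\}$ |

All six bounds are sharp in the worst case, those of the second row for every $\nu\ne1$. The weight $\nu=1$ was introduced in [2] to make the adjoint equations compatible. It turns out to be unnecessary for fixed $\lambda>0$, but it is the only weight that guarantees a linear rate for the states uniformly in $\lambda$.

We also prove (1.4) for $\lambda>0$ and $\Delta y_0\in L^2(\Omega)$, for a class of admissible sets containing those of [2] and all box constraints with constant bounds. For $d\le3$, $\lambda>0$ and more regular data, we obtain the linear rate in $L^\infty(Q)$ for box-constrained controls, and for the states when there are no constraints.

Section 2 provides energy estimates and the optimality conditions. Section 3 contains the convergence results, with two proofs deferred to Appendix A. Lower bounds are given in Section 4, and Section 5 discusses what remains open.

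### 1.1. Preliminaries and Notation

We write $(\cdot,\cdot)$ and $|\cdot|$ for the scalar product and norm of $H=L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for those of $L^2(Q)$. Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $\mu_j>0$ and orthonormal eigenbasis $(\phi_j)$.

For $s\in\mathbb R$, let $V_s$ be the space with norm $|h|_s^2=\sum_j\mu_j^sh_j^2$, where $h=\sum_jh_j\phi_j$. Thus $V_0=H$ and

$$
V_1=H^1_0(\Omega),\qquad V_2=\{h\in V_1:\Delta h\in H\},\qquad V_4=\{h\in V_2:\Delta h\in V_2\}.
$$

The norms of $L^2(0,T;V_s)$ and $L^\infty(0,T;V_s)$ are $\|\cdot\|_s$ and $\|\cdot\|_{\infty,s}$. Time reversal is denoted by $(Rf)(t)=f(T-t)$.

On $Z=\{\xi\in H^1(0,T;H):\xi(0)=0\}$ we have the elementary inequalities

$$
\|\xi\|\le T\|\xi'\|,\qquad |\xi(T)|\le\sqrt T\,\|\xi'\|,\qquad |\xi(T)|^2\le2\|\xi\|\,\|\xi'\| .\tag{1.5}
$$

Generic positive constants $c,C$ never depend on $\tau$.

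## 2. Well-Posedness of the State Equations and the Control Problems

### 2.1. The State Equations

For $y_0\in V_1$, $y_1\in H$ and $u\in L^2(Q)$, equations (1.1) and (1.2) have unique weak solutions in $C([0,T];V_1)\cap H^1(0,T;H)$, see [12]. Their coefficients in the basis $(\phi_j)$ solve the scalar equations obtained by replacing $-\Delta$ with $\mu=\mu_j$. The energy identities below are obtained for each coefficient and then summed, so they require no further regularity.

For $\tau>0$, let $k=k_{\tau,\mu}$ solve

$$
\tau k''+k'+\mu k=0,\qquad k(0)=0,\qquad \tau k'(0)=1,
$$

and put $k_{0,\mu}(t)=e^{-\mu t}$. For $\tau\ge0$ define

$$
(K_\tau h)(t)=\sum_jk_{\tau,\mu_j}(t)h_j\phi_j,\qquad
(S_\tau f)(t)=\sum_j\Big(\int_0^tk_{\tau,\mu_j}(t-\theta)f_j(\theta)\,d\theta\Big)\phi_j,
$$

and $D_\tau f=(S_\tau f)'$. Then $S_\tau f$ is the solution with source $f$ and zero initial data.

On each coefficient, $D_\tau$ is convolution with $k'$ if $\tau>0$, while $D_0=I-AS_0$. Hence $D_\tau$ and $D_0$ commute. Differentiating the convolution gives

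$$
D_\tau f=K_\tau\big(f(0)\big)+S_\tau f'\qquad\text{for }f\in H^1(0,T;V_s),\ \tau\ge0 .\tag{2.1}
$$

**Lemma 2.1.** *Let $\tau\ge0$, $s\in\mathbb R$, $f\in L^2(0,T;V_s)$, $h\in V_s$ and $t\in[0,T]$. Then, with the terms containing a factor $\tau$ or $\sqrt\tau$ omitted for $\tau=0$,*

$$
\tau|(D_\tau f)(t)|_s^2+|(S_\tau f)(t)|_{s+1}^2+\int_0^t|D_\tau f|_s^2\,d\theta\le\|f\|_s^2,\tag{2.2}
$$

$$
\|K_\tau h\|_{\infty,s}\le|h|_s,\qquad\|K_\tau h\|_{s+1}\le|h|_s,\qquad\sqrt\tau\,\|K_\tau h\|_{\infty,s+1}\le|h|_s .\tag{2.3}
$$

*Moreover, $y=G_0(u)$ satisfies*

$$
|y(t)|_1^2+\int_0^t|y'|^2\,d\theta\le|y_0|_1^2+\|u\|^2.\tag{2.4}
$$

*Proof.* Multiply the scalar equation $\tau\xi''+\xi'+\mu\xi=f$ by $2\xi'$, integrate, and use $2f\xi'\le f^2+(\xi')^2$. Summation with weights $\mu_j^s$ gives (2.2). The same computation gives (2.4).

For $\tau=0$, (2.3) is immediate. For $\tau>0$ put $n=\tau k'+k$. Then $n(0)=1$ and $n'=-\mu k$, so $(n^2+\tau\mu k^2)'=-2\mu k^2$. Therefore

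$$
n(t)^2+\tau\mu k(t)^2+2\mu\int_0^tk^2\,d\theta=1 .
$$

This proves the last two bounds in (2.3) and shows $|n|\le1$. The first bound follows from $k(t)=\int_0^t\tau^{-1}e^{-(t-\theta)/\tau}n(\theta)\,d\theta$. ∎

### 2.2. The Optimal Control Problems

The following assumption is in force throughout.

**Assumption 2.2.** *We have $y_0\in V_1$, $y_1,y_T\in H$, $y_d\in L^2(Q)$ and $\nu,\lambda\ge0$. The set $U_{\rm ad}\subset L^2(Q)$ is nonempty, closed and convex, and it is bounded if $\lambda=0$.*

The functional $J_\tau$ is continuous. It is strictly convex because $S_\tau$ is injective, and coercive if $\lambda>0$. Thus (1.3) has a unique solution for every $\tau\ge0$. It is characterized by

$$
\langle p_\tau^*+\lambda u_\tau^*,u-u_\tau^*\rangle\ge0\qquad\text{for all }u\in U_{\rm ad},\tag{2.5}
$$

where the adjoint state is defined by

$$
\langle p_\tau^*,f\rangle=\langle y_\tau^*-y_d,S_\tau f\rangle+\nu\tau\big(y_\tau^*(T)-y_T,(S_\tau f)(T)\big)\qquad\text{for all }f\in L^2(Q).\tag{2.6}
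$$

By Fubini's theorem,

$$
Rp_\tau^*=S_\tau R(y_\tau^*-y_d)+\nu\tau K_\tau\big(y_\tau^*(T)-y_T\big).\tag{2.7}
$$

For $\tau=0$ we write $p^*$. By (2.2), $p^*\in H^1(0,T;H)$.

## 3. Asymptotic Analysis

### 3.1. Linear Convergence of the States

We start from a resolvent identity written in the time domain. Integral estimates for the forward problem are known, see [3, 9], and we claim no novelty for this step.

**Lemma 3.1.** *For $\tau>0$ and $u\in L^2(Q)$,*

$$
G_\tau(u)-G_0(u)=-\tau D_\tau\big(G_0(u)'-y_1\big),\tag{3.1}
$$

*where $y_1$ is regarded as constant in time. In particular,*

$$
S_\tau-S_0=-\tau D_\tau D_0=-\tau D_0D_\tau,\qquad\|S_\tau-S_0\|_{L^2(Q)\to L^2(Q)}\le\tau .\tag{3.2}
$$

*Proof.* Consider one coefficient $y$ of $G_0(u)$. Let $w$ solve $\tau w''+w'+\mu w=y'-y_1$ with zero initial data, and put $\eta=y-\tau w'$. Then

$$
\eta'=y'-\tau w''=y_1+w'+\mu w .
$$

Hence $\eta\in H^2(0,T)$, $\eta(0)=y_0$ and $\eta'(0)=y_1$. Furthermore,

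$$
\tau\eta''+\eta'+\mu\eta=\tau(w''+\mu w')+(y'-\tau w'')+\mu(y-\tau w')=u .
$$

So $\eta$ is the corresponding coefficient of $G_\tau(u)$, which proves (3.1). Taking $y_0=y_1=0$ and using (2.2) gives (3.2). ∎

### 3.2. Convergence of the Optimal States and Optimal Controls

Let $\tau>0$ and $m=\max\{1,\nu\}$. The quantities

$$
g=(y^*)'-y_1,\qquad r=y^*-y_d,\qquad r_T=y^*(T)-y_T
$$

do not depend on $\tau$. Using (3.1), we write the errors as

$$
v=u_\tau^*-u^*,\qquad E=y_\tau^*-y^*=z+e,\qquad z=S_\tau v,\qquad e=-\tau D_\tau g .\tag{3.3}
$$

By (2.2), $z\in Z$ and $\|z'\|\le\|v\|$. By (2.5) for the heat equation,

$$
\Gamma:=\langle p^*+\lambda u^*,v\rangle\ge0 .
$$

Finally, set $[\xi,\eta]=\langle\xi,\eta\rangle+\nu\tau(\xi(T),\eta(T))$, and define a linear functional on $Z$ by

$$
\ell(\xi)=\langle r,D_0\xi'\rangle-\nu\big(r_T,\xi(T)\big).
$$

If $\xi=S_\tau f$, then $\xi=S_0f-\tau D_0\xi'$ by (3.2). Consequently,

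$$
\langle r,\xi\rangle+\nu\tau\big(r_T,\xi(T)\big)=\langle p^*,f\rangle-\tau\ell(\xi).\tag{3.4}
$$

The next lemma compares the two variational inequalities in the standard way, cf. [2, 8]. The useful feature of (3.4) is that it expresses the perturbation through the state increment $z$, which the cost functional controls even for $\lambda=0$.

**Lemma 3.2.** *For every $\tau>0$,*

$$
[E,E]+[z,z]+2\lambda\|v\|^2+2\Gamma\le m\tau^2\|g\|^2+2\tau\ell(z).\tag{3.5}
$$

*Proof.* Choose $u=u^*$ in (2.5). By (2.6) and (3.4),

$$
0\ge\langle p_\tau^*+\lambda u_\tau^*,v\rangle=[E,z]+\lambda\|v\|^2+\Gamma-\tau\ell(z).
$$

Since $e=E-z$, we have $2[E,z]=[E,E]+[z,z]-[e,e]$. Finally, (2.2) at $t=T$ gives $[e,e]\le m\tau^2\|g\|^2$. ∎

We estimate $\ell$ under three conditions, indexed by $\sigma\in\{0,\frac12,1\}$.

- $(C_0)$: there is no requirement beyond Assumption 2.2.
- $(C_{1/2})$: $y_d\in H^1(0,T;H)$ and $y_T=y_d(T)$.
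- $(C_1)$: condition $(C_{1/2})$ holds, $y_T\in V_1$, and $\nu=1$.

The corresponding constants are

$$
\Lambda_0=\|r\|+\nu\sqrt T\,|r_T|,\qquad
\Lambda_{1/2}=\sqrt T\,\|r'\|+\sqrt2\,(1+\nu)|r_T|,\qquad
\Lambda_1=\big(\|r'\|^2+|r_T|_1^2\big)^{1/2}.
$$

By (2.4), $\Lambda_\sigma$ is finite under $(C_\sigma)$.

**Lemma 3.3.** *Under $(C_\sigma)$, we have $|\ell(\xi)|\le\Lambda_\sigma\|\xi\|^\sigma\|\xi'\|^{1-\sigma}$ for all $\xi\in Z$.*

*Proof.* For $\sigma=0$, use $\|D_0\xi'\|\le\|\xi'\|$ and (1.5).

Assume $(C_{1/2})$ and put $w=D_0\xi$. By (2.1), $w=S_0\xi'$, so $w\in Z$ and $w'=D_0\xi'$. By (2.2), $\|w\|\le\|\xi\|$ and $\|w'\|\le\|\xi'\|$. Since $r(T)=r_T$, integration by parts gives

$$
\ell(\xi)=\big(r_T,w(T)-\nu\xi(T)\big)-\langle r',w\rangle .\tag{3.6}
$$

By (1.5), both $|w(T)|$ and $|\xi(T)|$ are at most $(2\|\xi\|\|\xi'\|)^{1/2}$, and $\|w\|\le(T\|\xi\|\|\xi'\|)^{1/2}$. This proves the case $\sigma=\frac12$.

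Under $(C_1)$, insert $w(T)=\xi(T)-A(S_0\xi)(T)$ in (3.6). The value $\xi(T)$ cancels because $\nu=1$. Thus

$$
|\ell(\xi)|\le|r_T|_1|(S_0\xi)(T)|_1+\|r'\|\,\|D_0\xi\|\le\Lambda_1\|\xi\| ,
$$

by the Cauchy–Schwarz inequality and (2.2). ∎

We can now state the main result.

**Theorem 3.4.** *Let Assumption 2.2 and $(C_\sigma)$ hold, and let $\tau>0$.*

*(i) If $\lambda>0$, then*

$$
\|y_\tau^*-y^*\|^2+\lambda\|u_\tau^*-u^*\|^2\le\tau^2\big(m\|g\|^2+\lambda^{\sigma-1}\Lambda_\sigma^2\big).
$$

*(ii) If the diameter of $U_{\rm ad}$ in $L^2(Q)$ is at most $M>0$, then for every $\lambda\ge0$,*

$$
\|y_\tau^*-y^*\|^2\le m\tau^2\|g\|^2+2\big(\tau\Lambda_\sigma M^{1-\sigma}\big)^{2/(2-\sigma)}.
$$

*(iii) If $\sigma=1$, then for every $\lambda\ge0$,*

$$
\begin{aligned}
&\|y_\tau^*-y^*\|^2+\tau|y_\tau^*(T)-y^*(T)|^2+2\lambda\|u_\tau^*-u^*\|^2+2\Gamma\\
&\qquad\le\tau^2\Big(\|(y^*)'-y_1\|^2+\|(y^*-y_d)'\|^2+|y^*(T)-y_d(T)|_1^2\Big).
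\end{aligned}\tag{3.7}
$$

*Proof.* By Lemma 3.3, $|\ell(z)|\le\Lambda_\sigma\|z\|^\sigma\|v\|^{1-\sigma}$. In each case we bound the last term of (3.5) and use $\|z\|^2\le[z,z]$.

(i) Put $X^2=\|z\|^2+\lambda\|v\|^2$. Then

$$
2\tau|\ell(z)|\le2\tau\Lambda_\sigma\lambda^{(\sigma-1)/2}X\le\tau^2\lambda^{\sigma-1}\Lambda_\sigma^2+X^2 ,
$$

and $X^2$ is absorbed by the left-hand side of (3.5).

(ii) With $\alpha=\tau\Lambda_\sigma M^{1-\sigma}$, Young's inequality gives

$$
2\tau|\ell(z)|\le2\alpha\|z\|^\sigma\le\sigma\|z\|^2+(2-\sigma)\alpha^{2/(2-\sigma)} .
$$

(iii) Use $2\tau|\ell(z)|\le\tau^2\Lambda_1^2+\|z\|^2$. ∎

Part (i) with $\sigma=0$ gives linear convergence for every $\lambda>0$ under Assumption 2.2 alone. The table in the introduction is a restatement of the following consequence.

**Corollary 3.5.** *Let $(C_\sigma)$ hold and let $U_{\rm ad}$ be bounded in $L^2(Q)$. For $\tau\in(0,1]$ and $\lambda\in[0,1]$ put*

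$$
\delta=\max\{\lambda^{1/2},\tau^{1/(2-\sigma)}\}.\tag{3.8}
$$

*Then*

$$
\|y_\tau^*-y^*\|\le C\tau\delta^{\sigma-1},\qquad\|u_\tau^*-u^*\|\le C\tau\delta^{\sigma-2}.\tag{3.9}
$$

*The constant depends only on $\Omega,T,\nu$ and on upper bounds for $\sup_{U_{\rm ad}}\|u\|$, $|y_0|_1$, $|y_1|$, $\|y_d\|$ and $|y_T|$, together with $\|y_d'\|$ if $\sigma\ge\frac12$ and $|y_T|_1$ if $\sigma=1$.*

*Proof.* By (2.4), the listed quantities bound $\|g\|$ and $\Lambda_\sigma$. If $\delta=\lambda^{1/2}$, apply Theorem 3.4(i). Otherwise $\tau\delta^{\sigma-1}=\delta\ge\tau$ and $\tau\delta^{\sigma-2}=1$. The claim then follows from Theorem 3.4(ii) and the boundedness of $U_{\rm ad}$. ∎

**Remark 3.6.** The bracket in (3.7) also stays bounded as $\lambda\to0$ for unbounded $U_{\rm ad}$, provided the heat problem with $\lambda=0$ has a minimizer $\hat u$. Indeed, comparing the costs of $u^*$ and $\hat u$ shows that $\|u^*\|\le\|\hat u\|$ for all $\lambda>0$, and (2.4) applies.

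For $\lambda=0$, the term $\Gamma$ in (3.7) yields a rate for bang-bang controls. The measure condition below and the resulting lower bound for $\Gamma$ are familiar from discretization theory, see [6, 14].

**Corollary 3.7.** *Let $\lambda=0$, let $(C_1)$ hold, and let $U_{\rm ad}=\{u\in L^2(Q):a\le u\le b\}$ with real numbers $a<b$. Suppose that there are $B,\gamma>0$ such that $\operatorname{meas}\{(t,x)\in Q:|p^*(t,x)|\le\varepsilon\}\le B\varepsilon^\gamma$ for all $\varepsilon>0$. Then*

$$
\|u_\tau^*-u^*\|_{L^1(Q)}\le C\tau^{2\gamma/(1+\gamma)} .
$$

*Proof.* By (2.5), $p^*v\ge0$ almost everywhere. Hence

$$
\Gamma\ge\varepsilon\big(\|v\|_{L^1(Q)}-(b-a)B\varepsilon^\gamma\big)\qquad\text{for all }\varepsilon>0.
$$

If $v\ne0$, choose $\varepsilon^\gamma=\|v\|_{L^1(Q)}/(2(b-a)B)$. This gives $\Gamma\ge c\|v\|_{L^1(Q)}^{1+1/\gamma}$, while $\Gamma\le C\tau^2$ by (3.7). ∎

### 3.3. Convergence in Stronger Norms

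**Theorem 3.8.** *Let Assumption 2.2 hold, and let $y_0\in V_2$ and $\tau\in(0,1]$.*

*(i) Let $\lambda>0$. Suppose that either $U_{\rm ad}\subset H^1(0,T;H)$, or*

$$
U_{\rm ad}=\{u\in L^2(Q):u(t)\in\mathcal K\text{ for a.e. }t\}
$$

*with a closed convex set $\mathcal K\subset H$. Then, with a constant that may depend on $\lambda$,*

$$
\|y_\tau^*-y^*\|_1+\|y_\tau^*-y^*\|_{\infty,0}+\sqrt\tau\,\|y_\tau^*-y^*\|_{\infty,1}\le C\tau .
$$

*(ii) If $(C_1)$ holds and $U_{\rm ad}$ is bounded in $H^1(0,T;H)$, then*

$$
\|y_\tau^*-y^*\|_1\le C\min\{\tau\lambda^{-1/4},\tau^{1/2}\}
$$

*with $C$ independent of $\lambda\in[0,1]$.*

*Proof.* See Appendix A.1. ∎

**Remark 3.9.** The hypotheses of [2, Theorem 3.8] imply those of Theorem 3.8(ii) and of Corollary 3.5 with $\sigma=1$. We therefore recover (1.4). The factor $\lambda^{-1}$ is reduced to $\lambda^{-1/2}$ for the controls and to $\lambda^{-1/4}$ for the states in $L^2(0,T;H^1_0(\Omega))$. For the states in $L^2(Q)$ it disappears.

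**Theorem 3.10.** *Let Assumption 2.2 hold with $d\le3$, $\lambda>0$, $y_0\in V_2$, $y_d\in H^1(0,T;V_1)$ and $y_T=y_d(T)\in V_2$. Let $U_{\rm ad}=\{u\in L^2(Q):a\le u\le b\}$ with constants $-\infty\le a<b\le\infty$. Then, for $\tau\in(0,1]$,*

$$
\|u_\tau^*-u^*\|_{L^\infty(Q)}\le C\tau .
$$

*If in addition $U_{\rm ad}=L^2(Q)$, $y_0\in V_4$ and $y_1\in V_2$, then*

$$
\|y_\tau^*-y^*\|_{L^\infty(Q)}\le C\tau .
$$

*The constants may depend on $\lambda$.*

*Proof.* See Appendix A.2. ∎

Neither theorem requires a relation between $y_0$, $y_1$ and the controls.

## 4. Sharpness of the Rates

We first show that states and controls cannot both converge faster than linearly, unless the optimal heat state is exactly $y_0+ty_1$.

**Lemma 4.1.** *Fix data satisfying Assumption 2.2, and suppose that $g\ne0$. Then*

$$
\liminf_{\tau\to0}\frac{\|y_\tau^*-y^*\|+T\|u_\tau^*-u^*\|}{\tau}\ge\|D_0g\|>0 .
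$$

*Proof.* By (3.3) and (1.5), $\tau\|D_\tau g\|=\|e\|\le\|E\|+T\|v\|$. By (3.2), $S_\tau g\to S_0g$ in $L^2(Q)$. The time derivatives $D_\tau g$ are bounded, so they converge weakly to $D_0g$. Weak lower semicontinuity of the norm gives the first inequality. Finally, $D_0g=0$ would imply $S_0g=0$ and hence $g=0$. ∎

Next we show that the joint dependence on $\tau$ and $\lambda$ in (3.9) is optimal. Write $(\mu,\phi)=(\mu_1,\phi_1)$.

**Theorem 4.2.** *Let $\sigma\in\{0,\frac12,1\}$ and $\nu\ge0$, with $\nu\ne1$ if $\sigma=\frac12$ and $\nu=1$ if $\sigma=1$. There are constants $c,C>0$, depending only on $\Omega,T,\nu$, with the following property.*

*Let $\tau>0$ and $\lambda\ge0$ be such that $\delta$ from (3.8) is at most $\min\{1,T/2\}$. Then there are data satisfying Assumption 2.2 and $(C_\sigma)$, with all norms listed in Corollary 3.5 bounded by $C$, for which*

$$
\|y_\tau^*-y^*\|\ge c\tau\delta^{\sigma-1},\qquad\|u_\tau^*-u^*\|\ge c\tau\delta^{\sigma-2}.\tag{4.1}
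$$

*For $\sigma=\frac12$ one can take, independently of $\tau$, $\lambda$ and $\nu$,*

$$
\begin{gathered}
y_0=y_1=0,\qquad y_d=-\big(1+\mu(T-t)\big)\phi,\qquad y_T=y_d(T),\\
U_{\rm ad}=\{u\in L^2(Q):\|u\|\le1,\ \langle(T-t)\phi,u\rangle=0\}.
\end{gathered}\tag{4.2}
$$

*Proof.* We repeatedly use $\tau\le\delta^{2-\sigma}\le\delta\le1$ and $\lambda\le\delta^2$. For scalar functions, $\|\cdot\|$ denotes the norm of $L^2(0,T)$.

**Step 1: A family of problems.** Let $\pi\in C^\infty([0,T])$ satisfy $\pi(T)=0$, and put $p=\pi\phi$. Choose

$$
y_0=y_1=0,\qquad y_d=p'-Ap,\qquad y_T=y_d(T),\qquad U_{\rm ad}=\{u:\|u\|\le1,\ \langle p,u\rangle=0\}.
$$

Integration by parts gives $\langle-y_d,S_0f\rangle=\langle p,f\rangle$ for all $f\in L^2(Q)$. On $U_{\rm ad}$ we therefore have

$$
J_0(u)-J_0(0)=\tfrac12\|S_0u\|^2+\tfrac\lambda2\|u\|^2 .
$$

Thus $u^*=0$, $y^*=0$ and $p^*=p$. It follows that $r=-p'+Ap$, $r_T=-p'(T)$, $g=0$ and $E=z$.

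Since $D_0=I-AS_0$, we have $\langle r,D_0f\rangle=\langle r,f\rangle-\mu\langle p,f\rangle=-\langle p',f\rangle$. Hence, for $\xi\in Z$,

$$
\ell(\xi)=-\langle p',\xi'\rangle+\nu\big(p'(T),\xi(T)\big)=\langle p'',\xi\rangle+(\nu-1)\big(p'(T),\xi(T)\big).\tag{4.3}
$$

By (3.4), for $u\in U_{\rm ad}$ and $\xi=S_\tau u$,

$$
J_\tau(u)-J_\tau(0)=\tfrac12[\xi,\xi]+\tfrac\lambda2\|u\|^2-\tau\ell(\xi).\tag{4.4}
$$

**Step 2: A comparison state.** Put $L\zeta=\tau\zeta''+\zeta'+\mu\zeta$. We choose $\pi$ and a smooth function $\zeta$, vanishing near $t=0$, such that

$$
\begin{gathered}
\int_0^T\pi\,L\zeta\,dt=0,\qquad\|\zeta^{(k)}\|\le C\delta^{1-k}\quad(k=0,1,2),\\
|\zeta(T)|\le\delta^{1/2},\qquad|\ell(\zeta\phi)|\ge c\delta^\sigma .
\end{gathered}\tag{4.5}
$$

Fix a nonnegative $\psi\in C_c^\infty(0,1)$ with $\int_0^1(\psi')^2=1$, extended by zero.

*Case $\sigma\in\{0,1\}$.* Let $\beta(t)=\delta^{1/2}\psi(t/\delta)$. Then $\beta$ has compact support in $(0,T)$, $\|\beta'\|=1$, and $\|\beta^{(k)}\|\le C\delta^{1-k}$ for $k\le3$. Set

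$$
\pi=\delta^\sigma\beta,\qquad\zeta=\beta+\kappa\beta',\qquad\kappa=\mu\|\beta\|^2-\tau .
$$

The data satisfy $y_T=0$ and $\|y_d\|\le C$, and also $\|y_d'\|\le C$ if $\sigma=1$.

Integration by parts gives $\int\beta L\beta\,dt=\kappa$ and $\int\beta L\beta'\,dt=-1$. This proves the first condition in (4.5). The norm bounds follow from $|\kappa|\le C\delta$. Finally, $\zeta(T)=0$, and (4.3) gives

$$
\ell(\zeta\phi)=-\delta^\sigma\int_0^T\beta'(\beta'+\kappa\beta'')\,dt=-\delta^\sigma .
$$

*Case $\sigma=\frac12$.* Let $\pi=T-t$, which yields the data (4.2). By (4.3),

$$
\ell(\xi)=(1-\nu)\big(\phi,\xi(T)\big).\tag{4.6}
$$

Fix $\chi\in C_c^\infty([0,1))$ with $\chi(0)=1$, extended by zero to $[0,\infty)$, and put

$$
\zeta(t)=\delta^{1/2}(\chi-\kappa\psi)\Big(\frac{T-t}\delta\Big).
$$

Integration by parts gives

$$
\begin{aligned}
\int_0^T\pi L\zeta\,dt&=\tau\zeta(T)+\int_0^T\big(1+\mu(T-t)\big)\zeta\,dt\\
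&=\delta^{3/2}\Big(\frac\tau\delta+\int_0^1(1+\mu\delta s)(\chi-\kappa\psi)(s)\,ds\Big).
\end{aligned}
$$

This vanishes for exactly one $\kappa$. That value satisfies $|\kappa|\le C$, because $\tau\le\delta\le1$ and $\int(1+\mu\delta s)\psi\,ds\ge\int\psi\,ds>0$. The other conditions in (4.5) follow from scaling, $\zeta(T)=\delta^{1/2}$, (4.6) and $\nu\ne1$.

**Step 3: The lower bounds.** By (4.5),

$$
\|L\zeta\|\le C,\qquad[\zeta\phi,\zeta\phi]+\lambda\|L\zeta\|^2\le C\delta^2 .
$$

Consider $u=\pm\varepsilon\tau\delta^{\sigma-2}(L\zeta)\phi$, whose state is $S_\tau u=\pm\varepsilon\tau\delta^{\sigma-2}\zeta\phi$. Choose the sign so that $\ell(S_\tau u)>0$. Since $\tau\delta^{\sigma-2}\le1$, this control is admissible for all sufficiently small $\varepsilon>0$, independently of $\tau$ and $\lambda$. By (4.4),

$$
J_\tau(u)-J_\tau(0)\le(C\varepsilon^2-c\varepsilon)\tau^2\delta^{2\sigma-2}.
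$$

Fix $\varepsilon$ so small that the bracket is negative. Applying (4.4) to $u_\tau^*$ and using $J_\tau(u_\tau^*)\le J_\tau(u)$, we obtain

$$
\ell(z)\ge c\tau\delta^{2\sigma-2}.\tag{4.7}
$$

If $\sigma\in\{0,1\}$, then $p'(T)=0$. The two expressions in (4.3) give

$$
\ell(z)\le\|p'\|\,\|z'\|\le\delta^\sigma\|v\|,\qquad\ell(z)\le\|p''\|\,\|z\|\le C\delta^{\sigma-1}\|z\| .
$$

Together with (4.7) and $E=z$, these prove (4.1).

If $\sigma=\frac12$, then (4.6), (4.7) and (1.5) give $\|z\|\,\|v\|\ge c\tau^2\delta^{-2}$. By Corollary 3.5, $\|z\|\le C\tau\delta^{-1/2}$ and $\|v\|\le C\tau\delta^{-3/2}$. Dividing the lower bound by each of these upper bounds proves (4.1). ∎

**Remark 4.3.** The target in (4.2) is smooth in time with values in every $V_s$. Nevertheless, for $\lambda=0$ and every $\nu\ne1$,

$$
c\tau^{2/3}\le\|y_\tau^*-y^*\|\le C\tau^{2/3}
$$

for all small $\tau$, and the optimal controls do not converge strongly. For the same data and $\nu=1$, we have $\ell=0$ and $g=0$. Then (3.5) shows that the optimal pairs coincide for all $\tau$. The loss of order is therefore caused by the terminal weight alone.

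## 5. Conclusion and Outlook

For a positive control cost, the optimal states and controls of the Cattaneo model converge linearly in $L^2(Q)$ under the basic well-posedness assumptions. For bounded admissible sets, the dependence on the control cost is described sharply by (3.9). Under $(C_1)$, the linear rate for the states persists down to $\lambda=0$, and it fails in general if $\nu=1$ is replaced by any other weight.

Several questions remain. Our lower bounds use an integral constraint, so better rates may hold for box constraints. We have not proved a linear rate in $L^2(0,T;H^1_0(\Omega))$ that is uniform in $\lambda$, nor the maximum norm estimate for states under control constraints. The target in the experiments of [2] does not vanish on the boundary. With $U_{\rm ad}=L^2(Q)$ and fixed $\lambda>0$, it is covered by Theorems 3.4(i) and 3.8(i), but not by $(C_1)$ or Theorem 3.10.

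## Appendix A. Proofs of Section 3

### A.1. Proof of Theorem 3.8

We first check that $u^*\in H^1(0,T;H)$. This is assumed unless the constraint is $u(t)\in\mathcal K$. In that case (2.5) gives $u^*(t)=P_{\mathcal K}(-p^*(t)/\lambda)$, where $P_{\mathcal K}$ is the metric projection in $H$. Since $P_{\mathcal K}$ is Lipschitz continuous and $p^*\in H^1(0,T;H)$, the claim follows by taking difference quotients.

Put

$$
w=(y^*)',\qquad w_0=u^*(0)-Ay_0\in H,\qquad N=\|u^*\|_{H^1(0,T;H)}+|y_0|_2+|y_1| .
$$

From $y^*=y_0+S_0(u^*-Ay_0)$ and (2.1) we obtain

$$
w=K_0w_0+S_0(u^*)',\qquad w'=(u^*)'-Aw=-K_0Aw_0+D_0(u^*)' .\tag{A.1}
$$

Lemma 2.1 shows that $w\in C([0,T];H)$ and $|w_0|+\|w\|_1+\|w'\|_{-1}\le CN$. By (2.1) and (3.3), $e$ has the two representations

$$
e=-\tau D_\tau w+\tau K_\tau y_1=-\tau K_\tau(w_0-y_1)-\tau S_\tau w'.\tag{A.2}
$$

Apply (2.2) with $s=1$ to the first and with $s=-1$ to the second. Together with (2.3) for $s=0$, this gives

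$$
\|e\|_1+\sqrt\tau\,\|e\|_{\infty,1}+\|e\|_{\infty,0}\le CN\tau .\tag{A.3}
$$

(i) By (2.2) and Theorem 3.4(i), $\|z\|_{\infty,1}\le\|v\|\le C\tau$. Since $E=z+e$, the claim follows from (A.3).

(ii) Here $N$ is bounded independently of $\lambda$. Testing the equation for $z=S_\tau v$ with $z$ gives

$$
\|z\|_1^2=\langle v,z\rangle+\tau\|z'\|^2-\tau\big(z'(T),z(T)\big)-\tfrac12|z(T)|^2 .
$$

By Young's inequality and (2.2),

$$
\|z\|_1^2\le\|v\|\,\|z\|+\tau\big(\|z'\|^2+\tfrac\tau2|z'(T)|^2\big)\le\|v\|\,\|z\|+\tau\|v\|^2 .
$$

Let $\delta=\max\{\lambda^{1/2},\tau\}$. Corollary 3.5 gives $\|v\|\le C\tau/\delta$ and $\|z\|\le\|E\|+\|e\|\le C\tau$. As $\tau\le\delta$, we find $\|z\|_1^2\le C\tau^2/\delta$. With (A.3), this yields $\|E\|_1\le C\tau\delta^{-1/2}$, which is the assertion. ∎

### A.2. Proof of Theorem 3.10

For $d\le3$, the global bound for weak solutions of the Dirichlet problem [7, Theorem 8.16] gives

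$$
\|h\|_{L^\infty(\Omega)}\le C|h|_2\qquad\text{for all }h\in V_2 .\tag{A.4}
$$

Theorem 3.8(i) and its proof apply. In particular, $w=(y^*)'\in L^2(0,T;V_1)$ and $Ay^*(T)=u^*(T)-w(T)\in H$. Hence $r\in H^1(0,T;V_1)$ and $r_T=r(T)\in V_2$.

**The controls.** Put $q=Rp^*=S_0Rr$. By (2.1),

$$
q'=K_0r_T+S_0(Rr)',\qquad q'(0)=r_T,\qquad q''=-K_0Ar_T+D_0(Rr)' .
$$

Lemma 2.1 gives $\|q''\|_1\le|r_T|_2+\|r'\|_1$. By (3.2) and (2.1),

$$
S_\tau Rr-q=-\tau D_\tau q'=-\tau K_\tau r_T-\tau S_\tau q'' .
$$

Inserting this in (2.7), we obtain

$$
R(p_\tau^*-p^*)=S_\tau RE+\nu\tau K_\tau\big(E(T)\big)+(\nu-1)\tau K_\tau r_T-\tau S_\tau q'' .
$$

Lemma 2.1 and Theorem 3.8(i) now yield

$$
\|p_\tau^*-p^*\|_{\infty,2}\le\|E\|_1+\nu\sqrt\tau\,|E(T)|_1+|\nu-1|\,\tau|r_T|_2+\tau\|q''\|_1\le C\tau .\tag{A.5}
$$

By (2.5), $u_\tau^*$ and $u^*$ are the pointwise projections of $-p_\tau^*/\lambda$ and $-p^*/\lambda$ onto $[a,b]$. Therefore

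$$
\|v\|_{L^\infty(Q)}\le\lambda^{-1}\|p_\tau^*-p^*\|_{L^\infty(Q)}\le C\tau
$$

by (A.4) and (A.5).

**The states.** Let $U_{\rm ad}=L^2(Q)$, $y_0\in V_4$ and $y_1\in V_2$. Then $v=-(p_\tau^*-p^*)/\lambda$, so (2.2) and (A.5) give

$$
\|z\|_{\infty,2}\le\|v\|_1\le C\tau .
$$

By (2.2), $q(T)\in V_2$ and $q'\in L^2(0,T;V_1)$. Since $u^*=-Rq/\lambda$, we have $u^*(0)\in V_2$ and $(u^*)'\in L^2(0,T;V_1)$. Thus $w_0\in V_2$, and (A.1) gives

$$
\|w'\|_1\le|w_0|_2+\|(u^*)'\|_1<\infty .
$$

The second representation in (A.2) and Lemma 2.1 imply

$$
\|e\|_{\infty,2}\le\tau\big(|w_0-y_1|_2+\|w'\|_1\big).
$$

Hence $\|E\|_{\infty,2}\le C\tau$, and (A.4) gives the result. ∎
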